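# A SELF-ADAPTIVE PROJECTION ALGORITHM FOR THE SPLIT EQUALITY PROBLEM AND THE EXACT TRADE-OFF BETWEEN EXCHANGES AND PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a consistent split equality problem in real Hilbert spaces, solved by two agents who take turns and make $n$ and $m$ projections per turn. We give an algorithm with an Armijo-like search that uses no operator norms, converges strongly, and has an explicit $O(1/k)$ residual bound after $k$ turns. For $n,m\ge2$ we determine exactly, as $k\to\infty$, the best constant in such a bound among deterministic methods that access the sets through projections. With a suitably chosen angle parameter, our algorithm attains this constant up to a factor that tends to 1 as $n,m\to\infty$ and the search parameters tend to 1. A relaxed version for level sets uses only half-spaces.

**Key Words and Phrases:** Split equality problem, self-adaptive projection algorithm, Armijo-like search, strong convergence, minimax rate.

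**2020 Mathematics Subject Classification:** 47J25, 65K10, 90C25, 90C60.

## 1. Introduction

The split equality problem (SEP) of Moudafi [15] describes two agents who are coupled only through linear images of their variables. A typical example is a pair of subdomains with a common interface [2].

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The SEP is to find
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.\tag{1.1}$$
We assume throughout that its solution set $\Gamma$ is nonempty.

The algorithms of Moudafi [15] and of Byrne and Moudafi [4] need $\|A\|$ and $\|B\|$ to choose a stepsize. Following Qu and Xiu [19], Dong and He [6] avoided this with the iteration
$$\bar v_k=P_{C\times Q}(v_k-\tau_k\nabla f(v_k)),\qquad v_{k+1}=P_{C\times Q}(v_k-\tau_k\nabla f(\bar v_k)),\tag{1.2}$$
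where $f(x,y)=\frac12\|Ax-By\|^2$ and $\tau_k$ comes from an Armijo-like search. Their main theorem states that (1.2) converges weakly to a solution. It gives no rate.

More is known now. Strongly convergent methods for (1.1) appear in [21]. Backtracking FISTA [3], applied to $f$, gives $\|Ax_k-By_k\|=O(1/k)$. A recent theorem of Shehu [20] gives strong convergence together with $o(1/k)$, for a stepsize bounded in terms of the norms. In the last two methods, as in (1.2), the agents exchange data after each projection.

Sliding and decoupled methods [12, 14, 24] take several local steps per outer step, and [24] does so without knowing the problem constants. Their guarantees, like the lower bounds for limited communication in [1, 23], concern orders of magnitude. Exact complexities are known for linear equations [17]; see also [7] for Douglas–Rachford projection oracles. We know of no exact result when both the exchanges and the local projections are limited.

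In this paper the agents alternate. Agent 1 makes $n$ projections onto $C$ in each of its turns, agent 2 makes $m$ projections onto $Q$, and each turn requires one message. Fix a starting point $(x_0,y_0)$ with $y_0\in Q$. The relevant sizes are
$$d=\|B(y_0-y^*)\|,\qquad a=\|A\|\,\|x_0-x^*\|,\qquad b=\|B\|\,\|y_0-y^*\|,\qquad (x^*,y^*)\in\Gamma .$$
We prove two results.

1. Under the hypotheses of [6], and with $y_0\in Q$, Algorithm 3.1 converges strongly and satisfies an explicit $O(1/k)$ residual bound. It uses no operator norms, and in the bound these norms are divided by $n$ and $m$ (Theorem 3.1).

2. Let $n,m\ge2$ and $0<d<\min\{a,b\}$. The smallest worst-case residual of a deterministic projection method after $k$ turns is $(\Lambda+o(1))/k$ (Theorem 5.1), where
$$\Lambda=\min_{0<\varphi\le\pi/2}\frac{E(\varphi)}{\sin\varphi},\qquad E(\varphi)^2=d^2+(a^2-d^2)\sin^2\frac\varphi n+(b^2-d^2)\sin^2\frac\varphi m.\tag{1.3}$$

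The value $\Lambda$ is attained by a variant of Algorithm 3.1 that knows bounds on the norms. Corollary 5.1 bounds the loss of the self-adaptive version.

Several ingredients are borrowed. The outer iteration extends averaged Peaceman–Rachford splitting [13, 5] and uses Halpern's anchor [10]. The rotation inside a turn was suggested by Grover's search algorithm [9]. The correction at the end of a turn resembles Tseng's [22], and the rescaling after a failed search follows dual averaging [18]. The lower bound uses Nemirovsky's resisting-oracle technique [17]. The new parts are the sweep (3.1), with its weights and energy inequality, and the family of problems that matches it.

Section 2 collects the tools. Section 3 presents the algorithm and its convergence theorem, and Section 4 treats the relaxed version. Section 5 proves optimality.

## 2. Preliminaries

We use the standard characterization of the metric projection onto a nonempty closed convex set $\Omega$.

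**Lemma 2.1.** *For $z\in\Omega$, we have $z=P_\Omega x$ if and only if $\langle x-z,z-y\rangle\ge0$ for all $y\in\Omega$.*

Write the elements of $\mathbf H=H_3\times H_3$ as $X=\operatorname{Re}X+i\operatorname{Im}X$, and identify $H_3$ with the real elements. Conjugation and multiplication by $e^{i\theta}$ are isometries of $\mathbf H$. For $0<\theta\le\pi/2$ put
$$\Pi_\theta X=\operatorname{Im}(e^{i\theta}X)/\sin\theta .$$
Then $\Pi_\theta p=p$ for $p\in H_3$, and $\|\Pi_\theta X\|\le\|X\|/\sin\theta$.

Given $\varphi\in(0,\pi/2]$ and $n\ge1$, set $\theta=\varphi/n$ and
$$a_j=\frac{\sin\theta\,\cos(\varphi-(2j-1)\theta)}{\sin\varphi}\qquad(1\le j\le n).$$
These numbers are positive. They sum to 1, because $2a_j\sin\varphi=\sin(\varphi-2(j-1)\theta)-\sin(\varphi-2j\theta)$.

**Lemma 2.2.** *Let $X^0\in\mathbf H$, $p^j\in H_3$, and $X^j=p^j+e^{2i\theta}(X^{j-1}-p^j)$ for $1\le j\le n$. Then*

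(i) $\|X^j\|^2-\|X^{j-1}\|^2=4\sin^2\theta\,\langle p^j-\Pi_\theta X^{j-1},p^j\rangle$;

(ii) $\Pi_\varphi X^0+\Pi_\varphi\overline{X^n}=2\sum_j a_jp^j$.

*Proof.* We use $e^{2i\theta}-1=2ie^{i\theta}\sin\theta$. The left side of (i) equals $2\langle p^j,\operatorname{Re}((e^{2i\theta}-1)(X^{j-1}-p^j))\rangle$, which is the right side. Solving the recursion gives
$$e^{-i\varphi}X^n=e^{i\varphi}X^0-2i\sin\theta\sum_je^{i(\varphi-(2j-1)\theta)}p^j,$$
and the imaginary part of this identity is (ii). □

For $\delta\ge0$ put
$$w_k=1+\delta+\delta\ln(1+k),\qquad \varepsilon_k=w_k-w_{k-1},\qquad \delta_k=\frac{\delta}{1+\delta\ln(1+k)} .$$
For a given $k\ge1$, let $\omega_j=2w_j$ for $1\le j<k$ and $\omega_k=w_k$. Define
$$W_k=\sum_{j\le k,\ j\text{ odd}}\omega_j,\qquad \omega_0=\sum_{j=1}^k(-1)^{j-1}\omega_j .$$

**Lemma 2.3.** *We have $0\le\omega_0\le w_1$ and $W_k\ge kw_k/(1+\delta_k)$.*

*Proof.* We have $\omega_0=w_1-\varepsilon_2+\varepsilon_3-\dots\pm\varepsilon_k$, where $w_1\ge\varepsilon_2\ge\varepsilon_3\ge\dots\ge0$. This gives the first claim. The function $t\mapsto w_t$ is concave and nondecreasing, so $2w_j\ge\int_{j-1}^{j+1}w_t\,dt$ and $w_k\ge\int_{k-1}^kw_t\,dt$. Hence $W_k\ge\int_0^kw_t\,dt\ge k(w_k-\delta)$, which is the second claim. □

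**Lemma 2.4.** *Let $\delta>0$, and let $(b_k)$ be a bounded real sequence. There is a linear mean $M$ on bounded Hilbert-space-valued sequences, indexed by odd $k$, with the following properties.*

(i) *$M$ preserves limits and order, and commutes with bounded linear operators. Also $\chi(Mv_k)\le M\chi(v_k)$ whenever $\chi$ is convex and Lipschitz on bounded sets.*

(ii) $Mv_{k+2}=Mv_k$.

(iii) $\frac12M(b_k+b_{k+1})=\liminf_K w_K^{-1}\sum_{k\le K}\varepsilon_kb_k$.

(iv) *If $D_k\ge0$ is bounded and $\sum_{k\le K}w_kD_k=O(w_K)$, then $M\sqrt{D_k}=M\sqrt{D_{k+1}}=0$.*

*Proof.* Take a free ultrafilter on the indices $K$ along which the lower limit in (iii) is attained. Let $Mv_k$ be the weak limit, along this ultrafilter, of the $\varepsilon_k$-weighted averages of $v_k$ over odd $k\le K$. The total weight is $w_K/2+O(1)$, which tends to infinity. Part (i) follows from Jensen's inequality and weak lower semicontinuity.

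Since $(\varepsilon_k)$ decreases, shifting its index by one or two changes a weighted sum of a bounded sequence by $O(1)$. This gives (ii) and (iii). In (iv), $\varepsilon_k/w_k\to0$ implies $\sum_{k\le K}\varepsilon_kD_k=o(w_K)$, and the Cauchy–Schwarz inequality finishes the proof. □

## 3. A self-adaptive projection algorithm

Fix $\varphi\in(0,\pi/2]$, $\rho,\mu\in(0,1)$, $\delta>0$ and integers $n,m\ge1$. Let $\theta=\varphi/n$.

A *sweep* of agent 1 from $(X,s)\in\mathbf H\times H_1$, with stepsize $\tau$, starts at $X^0=X$ and $\sigma^0=s$. For $j=1,\dots,n$ it computes
$$\begin{cases}\xi^j=P_C\big(\sigma^{j-1}-\tau A^*(A\sigma^{j-1}-\Pi_\theta X^{j-1})\big),\\ \Delta^j=\xi^j-\sigma^{j-1},\qquad \sigma^j=\sigma^{j-1}+2\mu\Delta^j,\\ X^j=A\xi^j+e^{2i\theta}(X^{j-1}-A\xi^j).\end{cases}\tag{3.1}$$
It returns
$$X'=\overline{X^n},\qquad s'=\sigma^n-\tau A^*A(\sigma^n-s),\qquad u=\sum_ja_j\xi^j\in C .$$
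The sweep is *accepted* if
$$\tau\sum_j\|A\Delta^j\|^2\le\mu\sum_j\|\Delta^j\|^2\quad\text{and}\quad\tau\|A^*A(\sigma^n-s)\|^2\le\|A(\sigma^n-s)\|^2 .\tag{3.2}$$
It costs $n$ projections and $n+1$ applications of each of $A$ and $A^*$. A sweep of agent 2 is defined in the same way from $B$, $Q$, $m$, the angle $\tilde\theta=\varphi/m$ and a stepsize $\tilde\tau$.

**Algorithm 3.1.** *Choose $\gamma_1,\gamma_2>0$, $x_0\in H_1$ and $y_0\in Q$. Set $\tau=\gamma_1$, $\tilde\tau=\gamma_2$ and $Z_1=(By_0,x_0,y_0)$. Turn $k=1,2,\dots$ starts from $Z_k=(X_k,s_k,t_k)$.*

*If $k$ is odd, agent 1 sweeps from $(X_k,s_k)$. As long as the sweep is rejected, it makes the replacement*
$$\tau\leftarrow\rho\tau,\qquad s_k\leftarrow x_0+\rho(s_k-x_0)\tag{3.3}$$
*and sweeps again. The accepted sweep returns $(X_k',s_k',u_k)$, and we put $t_k'=t_k$.*

*If $k$ is even, agent 2 does the same with $(X_k,t_k)$, $\tilde\tau$ and $y_0$. It obtains $(X_k',t_k',u_k)$, and we put $s_k'=s_k$.*

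*With $Z_k'=(X_k',s_k',t_k')$, set*
$$Z_{k+1}=Z_1+\frac{w_k}{w_{k+1}}(Z_k'-Z_1).\tag{3.4}$$
*The $k$-th iterate is*
$$x_k=\frac1{W_k}\sum_{j\le k,\ j\text{ odd}}\omega_ju_j,\qquad y_k=\frac1{W_k}\Big(\omega_0y_0+\sum_{2\le j\le k,\ j\text{ even}}\omega_ju_j\Big).$$

By Lemma 2.3, $(x_k,y_k)\in C\times Q$. The only message needed for turn $k$ is $X_k$. Each agent runs its search and forms its iterate locally. Put
$$\alpha=\frac{\sin^2\theta}{\mu\tau},\qquad\beta=\frac{\sin^2\tilde\theta}{\mu\tilde\tau},$$
$$L_A^2=\max\Big\{\frac1{\mu\gamma_1},\frac{\|A\|^2}{\rho\mu^2}\Big\},\qquad L_B^2=\max\Big\{\frac1{\mu\gamma_2},\frac{\|B\|^2}{\rho\mu^2}\Big\}.$$
If $A\ne0$, the computable choice $\gamma_1=\|v\|^2/\|Av\|^2$, for any $v$ with $Av\neq0$, gives $L_A=\|A\|/(\mu\sqrt\rho)$. The same holds for $B$.

**Lemma 3.1.** *The search is well defined. During the whole run, agent 1 rejects at most $1+\log_{1/\rho}\max\{1,\gamma_1\|A\|^2/\mu\}$ sweeps, and always $\alpha\le L_A^2\sin^2\theta$. The same statements hold for agent 2.*

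*Proof.* Both inequalities in (3.2) hold when $\tau\|A\|^2\le\mu$. So $\tau$ is reduced only while $\tau\|A\|^2>\mu$, and both claims follow. □

Let $JV=\overline{e^{2i\varphi}V}$. This is a real-linear isometry of $\mathbf H$ with $J^2=I$. Put $F_jV=\Pi_\theta(e^{2i(j-1)\theta}V)$. We call $V\in\mathbf H$ *normal at* $x\in C$ if
$$\langle F_jV,A\xi-Ax\rangle\le0\qquad\text{for all }\xi\in C,\ 1\le j\le n.$$
The vector $V=0$ is always normal. The same notion is defined for agent 2.

**Lemma 3.2.** *Let $V$ be normal at $x\in C$, and put $\kappa=4\mu(1-\mu)^2$. Every accepted sweep satisfies*
$$\|X'-Ax-JV\|^2+\alpha\|s'-x\|^2+\kappa\alpha\sum_j\|\Delta^j\|^2\le\|X-Ax-V\|^2+\alpha\|s-x\|^2 .$$

*Proof.* Let $G=I-\tau A^*A$ and $g(v)=\langle Gv,v\rangle$. We do not assume that $g\ge0$. Lemma 2.1 and $A\sigma^{j-1}=A\xi^j-A\Delta^j$ give
$$\tau\langle A\xi^j-\Pi_\theta X^{j-1},A\xi^j-A\xi\rangle\le-\langle G\Delta^j,\xi^j-\xi\rangle\qquad(\xi\in C).\tag{3.5}$$
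The vectors $X^j-Ax-e^{2ij\theta}V$ satisfy the recursion of Lemma 2.2 with $p^j=A\xi^j-Ax$. Summing part (i) of that lemma, we get
$$\|X'-Ax-JV\|^2-\|X-Ax-V\|^2=4\sin^2\theta\sum_j\langle A\xi^j-\Pi_\theta X^{j-1}+F_jV,\,A\xi^j-Ax\rangle.\tag{3.6}$$
The terms containing $F_jV$ are nonpositive, since $\xi^j\in C$. Expanding $g$ gives
$$4\mu\langle G\Delta^j,\xi^j-x\rangle=g(\sigma^j-x)-g(\sigma^{j-1}-x)+4\mu(1-\mu)g(\Delta^j).$$
Combining this with (3.5) and (3.6), we obtain
$$\|X'-Ax-JV\|^2+\alpha g(\sigma^n-x)+4\mu(1-\mu)\alpha\sum_jg(\Delta^j)\le\|X-Ax-V\|^2+\alpha g(s-x).\tag{3.7}$$
So far we have not used (3.2), and (3.7) also holds for $\mu=1$.

The first test in (3.2) says that $\sum_j g(\Delta^j)\ge(1-\mu)\sum_j\|\Delta^j\|^2$. With $v=\sigma^n-s$, the second test says that $g(v)\ge\|Gv\|^2$. Since $s'=s+Gv$,
$$g(\sigma^n-x)-g(s-x)=g(v)+2\langle Gv,s-x\rangle\ge\|s'-x\|^2-\|s-x\|^2 .$$
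Substituting these two estimates in (3.7) proves the lemma. □

**Theorem 3.1.** *Let $\Gamma\neq\emptyset$, and let $(x_k,y_k)$ be generated by Algorithm 3.1. Then $(x_k,y_k)$ converges strongly to a solution of (1.1). For all $k\ge1$ and all $(x^*,y^*)\in\Gamma$,*
$$\|Ax_k-By_k\|\le\frac{1+\delta_k}{k\sin\varphi}\Big(\|B(y_0-y^*)\|^2+L_A^2\sin^2\tfrac\varphi n\,\|x_0-x^*\|^2+L_B^2\sin^2\tfrac\varphi m\,\|y_0-y^*\|^2\Big)^{1/2}.\tag{3.8}$$
*If $\varphi=\pi/2$, then in addition $\|Ax_k-By_k\|=o(1/k)$.*

*Proof.* Write $\|(X,s,t)\|_*^2=\|X\|^2+\alpha\|s\|^2+\beta\|t\|^2$, with the current values of $\alpha$ and $\beta$.

*Step 1: the estimate.* Let $p^*=Ax^*=By^*$ and $Z^*=(p^*,x^*,y^*)$. We claim that the current state $Z$ always satisfies
$$\|Z-Z^*\|_*^2-\|Z_1-Z^*\|_*^2\le0.$$
This holds at the start. Accepted sweeps preserve it by Lemma 3.2 with $V=0$, and (3.4) preserves it by convexity. The contribution of $s$ to the left side is
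$$\alpha\|s-x_0\|^2-2\alpha\langle s-x_0,x^*-x_0\rangle .$$
The replacement (3.3) multiplies the first term by $\rho$ and leaves the second unchanged. The same is true for agent 2, so the claim holds.

Let $R$ be the square root in (3.8). By the claim and Lemma 3.1, $(Z_k)$ is bounded, and $\|X_k-p^*\|$ and $\|X_k'-p^*\|$ are at most $R$.

Put $z_k=\Pi_\varphi X_k$ and $z_k'=\Pi_\varphi X_k'$. Let $p_k=Au_k$ for odd $k$ and $p_k=Bu_k$ for even $k$. Lemma 2.2(ii) gives $z_k+z_k'=2p_k$. Together with (3.4), this yields
$$2w_j(p_j-z_1)=w_j(z_j-z_1)+w_{j+1}(z_{j+1}-z_1).$$
Since $z_1=By_0$, the following alternating sum telescopes:
$$W_k(Ax_k-By_k)=\sum_{j=1}^k(-1)^{j-1}\omega_j(p_j-z_1)=(-1)^{k-1}w_k\frac{z_k'-z_k}2 .\tag{3.9}$$
Now $\|z_k'-z_k\|\le2R/\sin\varphi$, and (3.8) follows from Lemma 2.3.

*Step 2: a weighted inequality.* After the last rejection, $\alpha$ and $\beta$ are constant, and from now on we use these final values. Let $D_k=\sum_j\|\Delta^j\|^2$ for the accepted sweep of turn $k$.

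Call $(x,y,V)$ *admissible* if $(x,y)\in\Gamma$, $V$ is normal at $x$ for agent 1, and $JV$ is normal at $y$ for agent 2. For such a triple set
$$Z_k^*=(Ax+V,x,y)\quad(k\text{ odd}),\qquad Z_k^*=(Ax+JV,x,y)\quad(k\text{ even}).$$
With $\kappa_0=\kappa\min\{\alpha,\beta\}$, Lemma 3.2 gives, for large $k$,
$$\|Z_k'-Z_{k+1}^*\|_*^2+\kappa_0D_k\le\|Z_k-Z_k^*\|_*^2.\tag{3.10}$$
Expand the squared norm of the convex combination (3.4), and use $\frac{w_k}{w_{k+1}}\|Z_k'-Z_1\|_*^2\ge\|Z_{k+1}-Z_1\|_*^2$. This gives
$$w_{k+1}\|Z_{k+1}-Z_{k+1}^*\|_*^2\le w_k\|Z_k'-Z_{k+1}^*\|_*^2+\varepsilon_{k+1}\big(\|Z_{k+1}^*-Z_1\|_*^2-\|Z_{k+1}-Z_1\|_*^2\big).$$
Insert (3.10), sum over $k$, and divide by $w_K$. With $b_k=\|Z_k-Z_1\|_*^2$ we obtain
$$\limsup_K\Big(\|Z_K-Z_K^*\|_*^2+\frac{\kappa_0}{w_K}\sum_{k<K}w_kD_k\Big)\le N(x,y,V)-\liminf_K\frac1{w_K}\sum_{k\le K}\varepsilon_kb_k,\tag{3.11}$$
where $N(x,y,V)=\frac12\big(\|Z_1^*-Z_1\|_*^2+\|Z_2^*-Z_1\|_*^2\big)$.

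Admissible triples exist, since we may take $V=0$. Hence $(D_k)$ is bounded and $\sum_{k\le K}w_kD_k=O(w_K)$.

*Step 3: the mean of the states is admissible.* Let $M$ be the mean of Lemma 2.4 for $(b_k)$. In this step $k$ is odd, and $v_k\approx v_k'$ means $M\|v_k-v_k'\|=0$.

In sweep $k$, the points $\sigma^j$, $\xi^j$ and $s_k'$ lie within $O(\sqrt{D_k})$ of $s_k$. The analogous statement holds in sweep $k+1$, and the displacement caused by (3.4) tends to zero. Put $V_k=X_k-As_k$ and $\tilde V_k=X_{k+1}-Bt_k$. By Lemma 2.4(iv), $s_{k+1}\approx s_k$ and $t_{k+1}\approx t_k$. Likewise $X^j\approx As_k+e^{2ij\theta}V_k$ in sweep $k$, and
$$X_{k+1}\approx As_k+JV_k,\qquad X_{k+2}\approx Bt_k+J\tilde V_k .$$

Let $\hat x,\hat y,V,\tilde V$ be the means of $s_k,t_k,V_k,\tilde V_k$. Lemma 2.4(i), applied to the distances from $C$ and $Q$, gives $\hat x\in C$ and $\hat y\in Q$. Taking means in the last display and using $MX_{k+2}=MX_k$, we find
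$$A\hat x+JV=B\hat y+\tilde V,\qquad A\hat x+V=B\hat y+J\tilde V .$$
Apply $J$ to the first equation and subtract it from the second. This gives $(1-e^{-2i\varphi})(A\hat x-B\hat y)=0$. Therefore $A\hat x=B\hat y=:\hat p$ and $\tilde V=JV$.

It remains to check normality. In sweep $k$ we have $\Pi_\theta X^{j-1}-A\xi^j\approx F_jV_k$. So (3.5) implies
$$M\langle F_jV_k,A\xi-As_k\rangle\le0\qquad(\xi\in C).\tag{3.12}$$
Taking $\xi=\hat x$ shows that $T_j:=M\langle F_jV_k,As_k-\hat p\rangle\ge0$. The corresponding numbers $\tilde T_j$ for agent 2 are also nonnegative.

Apply (3.6), with reference vector $0$, to sweep $k$ at $\hat x$ and to sweep $k+1$ at $\hat y$. Adding and taking means gives
$$0=M\|X_{k+2}-\hat p\|^2-M\|X_k-\hat p\|^2=-4\sin^2\theta\sum_jT_j-4\sin^2\tilde\theta\sum_j\tilde T_j .$$
Thus every $T_j$ and $\tilde T_j$ vanishes. Adding $T_j=0$ to (3.12) gives $\langle F_jV,A\xi-\hat p\rangle\le0$ for all $\xi\in C$. The same argument applies to $\tilde V$. Hence $(\hat x,\hat y,V)$ is admissible.

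*Step 4: strong convergence.* For this triple, $Z_1^*=MZ_k$ and $Z_2^*=MZ_{k+1}$. By Lemma 2.4(i) and (iii), the right side of (3.11) is nonpositive. Therefore
$$Z_k-Z_k^*\to0,\qquad\sum_{k\le K}w_kD_k=o(w_K).\tag{3.13}$$
By (3.10), $D_k\to0$. So $u_k\to\hat x$ along odd $k$ and $u_k\to\hat y$ along even $k$. Since $W_k\to\infty$ and $\omega_0\le w_1$, it follows that $(x_k,y_k)\to(\hat x,\hat y)\in\Gamma$ strongly.

Finally let $\varphi=\pi/2$. Then $JV=-\overline V$, so $N(\hat x,\hat y,V)=N(\hat x,\hat y,0)+\|V\|^2$. The right side of (3.11) is therefore nonpositive already for the admissible triple $(\hat x,\hat y,0)$, and (3.13) holds for that triple. In particular $z_k'-z_k\to0$, and (3.9) gives the rate $o(1/k)$. This argument does not use the normality of $V$. □

## 4. A relaxed self-adaptive projection algorithm

As in [8, 16, 6], we now take
$$C=\{x\in H_1:c(x)\le0\},\qquad Q=\{y\in H_2:q(y)\le0\}.$$
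Here $c$ and $q$ are real-valued convex functions, subdifferentiable everywhere, whose subdifferentials are bounded on bounded sets.

**Algorithm 4.1.** *Run Algorithm 3.1 with $\varphi=\pi/2$ and arbitrary $x_0\in H_1$, $y_0\in H_2$. In step $j$ of a sweep, replace $C$ by*
$$C^j=\{x:c(\sigma^{j-1})+\langle\eta^j,x-\sigma^{j-1}\rangle\le0\},\qquad\eta^j\in\partial c(\sigma^{j-1}),$$
*and replace $Q$ in the same way.*

**Theorem 4.1.** *Let $\Gamma\ne\emptyset$, and let $(x_k,y_k)$ be generated by Algorithm 4.1. Then $(x_k,y_k)$ converges strongly to a solution of (1.1) and satisfies (3.8). Moreover,*
$$\|Ax_k-By_k\|=o(1/k),\qquad\max\{c(x_k),q(y_k),0\}=o(1/\sqrt k).$$

*Proof.* Since $C\subset C^j$, inequality (3.5) remains true. Hence Lemma 3.2 holds for $V=0$, and Steps 1 and 2 above hold for triples $(x,y,0)$. In particular, all points of the accepted sweeps lie in a ball.

Let $L$ bound the subgradients of $c$ and $q$ on such a ball. From $\xi^j\in C^j$ we obtain
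$$c(\sigma^{j-1})\le L\|\Delta^j\|,\qquad c(\xi^j)\le2L\|\Delta^j\|.$$
Thus $c(s_k)\le L\sqrt{D_k}$ for odd $k$, and Lemma 2.4 gives $c(\hat x)\le0$. Similarly $q(\hat y)\le0$. The proof that $A\hat x=B\hat y$ is unchanged.

The last paragraph of Step 4 now applies. It gives (3.13) for $(\hat x,\hat y,0)$, strong convergence, and the residual rate. Finally, by convexity, (3.13) and Lemma 2.3,
$$c(x_k)\le2L\Big(\frac1{W_k}\sum_{j=1}^k\omega_jD_j\Big)^{1/2}=o(1/\sqrt k).$$
The bound for $q(y_k)$ has the extra term $\omega_0q(y_0)/W_k=O(1/k)$. □

## 5. The exact trade-off between exchanges and projections

Fix integers $n,m\ge2$ and numbers $0<d<\min\{a,b\}$. We normalize the operators and start at the origin. Let $\mathcal P$ be the class of problems (1.1) with $\|A\|,\|B\|\le1$ and $0\in Q$ that have a solution satisfying
$$\|x^*\|\le a,\qquad\|y^*\|\le b,\qquad\|By^*\|\le d .$$

A *$k$-turn method* is a deterministic procedure that knows $A$, $B$, $a$, $b$, $d$ and may compute with them freely. It accesses $C$ and $Q$ only through projections, in $k$ consecutive blocks. Odd blocks contain at most $n$ calls to $P_C$, and even blocks contain at most $m$ calls to $P_Q$. Each query may depend on all earlier answers, so the content of messages is unrestricted. The method must output a point $(x,y)\in C\times Q$.

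Let $\mathcal E_k$ be the infimum, over $k$-turn methods, of the supremum of $\|Ax-By\|$ over $\mathcal P$.

**Theorem 5.1.** *Let $n,m\ge2$ and $0<d<\min\{a,b\}$, and let $\Lambda$ be given by (1.3). Then $\mathcal E_k\le\Lambda/k$ for all $k\ge1$, and*
$$\lim_{k\to\infty}k\,\mathcal E_k=\Lambda .$$

*Proof. Upper bound.* Run Algorithm 3.1 from the origin with $\tau=\tilde\tau=\mu=1$ and $\delta=0$. Omit the tests, and let each sweep return $\sigma^n$ (or $\sigma^m$) as its new local state.

The forms $g(x)=\|x\|^2-\|Ax\|^2$ and $\tilde g(y)=\|y\|^2-\|By\|^2$ are nonnegative. With $p^*=Ax^*$, inequality (3.7) shows that
$$\|X_k-p^*\|^2+\sin^2\theta\;g(s_k-x^*)+\sin^2\tilde\theta\;\tilde g(t_k-y^*)$$
is nonincreasing in $k$. Its initial value is
$$(1-\sin^2\theta-\sin^2\tilde\theta)\|p^*\|^2+\sin^2\theta\,\|x^*\|^2+\sin^2\tilde\theta\,\|y^*\|^2 .$$
This is at most $E(\varphi)^2$, because $\theta,\tilde\theta\le\pi/4$. Now (3.9) bounds the residual by $E(\varphi)/(k\sin\varphi)$. Minimizing over $\varphi$ gives $\mathcal E_k\le\Lambda/k$.

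*Lower bound.* Since $\mathcal E_k$ is nonincreasing, it suffices to treat $k=2K$. We may assume that the method uses all its calls. Below, a tilde denotes the object obtained with $m$ in place of $n$.

*Step 1: coefficients.* For $0<\varphi<\pi/2$ and $\theta=\varphi/n$, put
$$f_t=\frac{\cos\varphi}{\cos(2t\theta-\varphi)}\qquad(0\le t\le n).$$
The complex numbers $f_te^{i(2t\theta-\varphi)}$ lie, in order, on the chord from $e^{-i\varphi}$ to $e^{i\varphi}$. Define $\lambda_t>0$ by letting $\lambda_t^2$ be the distance between points $t-1$ and $t$. The length of the chord, the law of cosines and the area formula for a triangle give
$$\sum_{t=1}^n\lambda_t^2=2\sin\varphi,\qquad\lambda_t^4=(f_t-f_{t-1})^2+4f_tf_{t-1}\sin^2\theta,\qquad\lambda_t^2\cos\varphi=f_tf_{t-1}\sin2\theta .$$
Set
$$\zeta_t=\frac{f_t-f_{t-1}}{\lambda_t},\qquad h_t=\frac{2\sqrt{f_tf_{t-1}}}{\lambda_t},\qquad S_1=\sum_{t=1}^n\zeta_t^2,\qquad S_2=\sum_{t=1}^nh_t^2 .$$
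Then $S_2=4n\cos\varphi/\sin2\theta$, and
$$S_1+S_2\sin^2\theta=2\sin\varphi,\qquad\frac{S_1}{S_2}=\sin^2\theta\Big(\frac{\tan\varphi}{n\tan\theta}-1\Big).\tag{5.1}$$
The last ratio tends to $0$ as $\varphi\to0$. Since $n\ge2$, it tends to $\infty$ as $\varphi\to\pi/2$. We can therefore fix $\varphi$, independently of $K$, such that
$$(a^2-d^2)\frac{S_1}{S_2}+(b^2-d^2)\frac{\tilde S_1}{\tilde S_2}=d^2 .\tag{5.2}$$
Put $r^2=(a^2-d^2)/(KS_2)$ and $\tilde r^2=(b^2-d^2)/(K\tilde S_2)$. By (5.1) and (5.2),
$$(r^2+\tilde r^2)\,k\sin\varphi=E(\varphi)^2.\tag{5.3}$$
Since $f_0=f_n=1$, we may extend $f_t,\lambda_t,\zeta_t,h_t$ with period $n$. The sequences with tildes are extended with period $m$.

*Step 2: the problem.* Let $H_3=\ell^2$ and $H_1=H_2=\ell^2\times\ell^2$. Let $A=B$ be the projection onto the first factor, which we identify with $H_3$. Put $T=nK$ and $\tilde T=mK$. Take orthonormal vectors

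- $e_t$ $(1\le t\le T)$ and $\tilde e_t$ $(0\le t\le\tilde T)$ in the first factor;
- $e_t'$ $(1\le t\le T+1)$ and $\tilde e_t'$ $(1\le t\le\tilde T+1)$ in the second factor.

For $1\le t\le T$ define
$$U_t^+=\frac{f_te_t+\sqrt{f_tf_{t-1}}\,e_t'}{\lambda_t},\qquad U_t^-=\frac{-f_{t-1}e_t+\sqrt{f_tf_{t-1}}\,e_t'}{\lambda_t}.$$
These two vectors are orthogonal, and their sum is $\zeta_te_t+h_te_t'$. Define $\tilde U_t^\pm$ likewise. At the ends put
$$U_0^+=0,\qquad\tilde U_0^+=\tilde e_0,\qquad U_{T+1}^-=e_{T+1}',\qquad\tilde U_{\tilde T+1}^-=\tilde e_{\tilde T+1}' .$$
Let
$$c_t=U_t^++U_{t+1}^-\quad(0\le t\le T),\qquad o_l=\sum_{n(l-1)<t\le nl}\zeta_te_t\quad(1\le l\le K),$$
and define $\tilde c_t$ and $\tilde o_l$ likewise. The two sets are
$$C=rc_0+\tilde r\tilde e_0+\operatorname{span}\{c_t\ (t\ge1),\ \tilde o_l\},\qquad Q=\operatorname{span}\{\tilde c_t\ (t\ge0),\ o_l\}.$$
In each set the listed vectors are mutually orthogonal.

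The pair
$$x^*=r\sum_{t\ge0}c_t+\tilde r\Big(\tilde e_0+\sum_l\tilde o_l\Big),\qquad y^*=\tilde r\sum_{t\ge0}\tilde c_t+r\sum_lo_l$$
lies in $C\times Q$ and satisfies $Ax^*=By^*$. By (5.2),
$$\|By^*\|^2=d^2+\tilde r^2,\qquad\|x^*\|^2=a^2+r^2+\tilde r^2,\qquad\|y^*\|^2=b^2+2\tilde r^2 .$$
Since $r^2,\tilde r^2=O(1/k)$, multiplying $r$ and $\tilde r$ by a common factor $1-O(1/k)$ puts the problem in $\mathcal P$. We do so. This changes (5.3) only by a factor $1-O(1/k)$.

*Step 3: the adversary.* The orthonormal vectors are chosen while the method runs:

- $e_t$ and $e_t'$ at the $t$-th call to $P_C$, and $\tilde e_0$ at the first such call;
- $\tilde e_t$ and $\tilde e_t'$ at the $t$-th call to $P_Q$;
- $e_{T+1}'$ and $\tilde e_{\tilde T+1}'$ after the output.

Each new vector is taken orthogonal to all earlier vectors and to all queries so far, including the current one. The last two are also taken orthogonal to the outputs.

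The query at the $t$-th call to $P_C$ is then orthogonal to $c_s$ for all $s\ge t$. During a block of calls to $P_C$, each $\tilde o_l$ is either already determined or orthogonal to the query. So the projection of the query onto the final set $C$ involves only vectors already chosen, and the adversary returns it. The same argument applies to $P_Q$. Hence all answers agree with the final problem.

*Step 4: the residual.* The output $(x,y)\in C\times Q$ is orthogonal to the last two vectors. So the coefficient of $c_T$ in $x$ and the coefficient of $\tilde c_{\tilde T}$ in $y$ both vanish. Put
$$\nu=\sum_{t=1}^T\lambda_te_t,\qquad\tilde\nu=\tilde e_0+\sum_{t=1}^{\tilde T}\tilde\lambda_t\tilde e_t .$$
For $1\le t\le T$ we have $\langle\nu,U_t^+\rangle=f_t$ and $\langle\nu,U_t^-\rangle=-f_{t-1}$. Therefore $\langle\nu,c_0\rangle=-1$ and $\langle\nu,c_t\rangle=0$ for $1\le t<T$. Also $\langle\nu,o_l\rangle=f_{nl}-f_{n(l-1)}=0$.

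In the same way, $\tilde\nu$ is orthogonal to every $\tilde o_l$ and to $\tilde c_t$ for $0\le t<\tilde T$. It follows that
$$\langle\nu,Ax-By\rangle=-r,\qquad\langle\tilde\nu,Ax-By\rangle=\tilde r .$$
The vectors $\nu$ and $\tilde\nu$ are orthogonal, with $\|\nu\|^2=k\sin\varphi$ and $\|\tilde\nu\|^2=k\sin\varphi+1$. By Bessel's inequality and (5.3),
$$\|Ax-By\|^2\ge\frac{r^2+\tilde r^2}{k\sin\varphi+1}=\big(1-O(1/k)\big)\frac{E(\varphi)^2}{k^2\sin^2\varphi}\ge\big(1-O(1/k)\big)\frac{\Lambda^2}{k^2}.$$
This completes the proof. □

The hard problem depends on $k$, so Theorem 5.1 does not conflict with the $o(1/k)$ rate for a fixed problem. We finally compare the self-adaptive algorithm with $\Lambda$.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, run Algorithm 3.1 from the origin with $\gamma_1,\gamma_2\ge1$. If $\varphi$ is a minimizer in (1.3), then for every problem in $\mathcal P$ and every $k\ge1$,*
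$$\|Ax_k-By_k\|\le\frac{1+\delta_k}{\mu\sqrt\rho}\Big(1+\frac{\pi^2}{4n^2}+\frac{\pi^2}{4m^2}\Big)^{1/2}\frac\Lambda k .$$
*For the fixed choice $\varphi=1$, which needs no knowledge of $a$, $b$ or $d$, the same bound holds with the additional factor $1/\sin1<1.19$.*

*Proof.* We have $L_A,L_B\le1/(\mu\sqrt\rho)$. Since $d\le E(\varphi)$,
$$d^2+a^2\sin^2\theta+b^2\sin^2\tilde\theta\le E(\varphi)^2(1+\sin^2\theta+\sin^2\tilde\theta).$$
The first claim now follows from (3.8). For every $\psi\in(0,\pi/2]$ we have $\sin(1/n)\le1/n\le\sin(\psi/n)/\sin\psi$, and the same holds for $m$. Hence $E(1)\le E(\psi)/\sin\psi$. So $E(1)\le\Lambda$, which gives the second claim. □

In the model of Theorem 5.1, each rejected sweep can be counted as two extra blocks. By Lemma 3.1 this shifts $k$ by a bounded amount, so it does not affect the asymptotic constant.
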